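# Random intracortical wiring, pinwheels, and salt-and-pepper in a long-range network model of the visual cortex

Claude

*Autonomous unpublished manuscript*

## Abstract

Orientation preference in the mammalian primary visual cortex (V1) is laid out in one of two ways. Carnivores and primates have maps that obey a common design, with close to π pinwheels per hypercolumn. Rodents have a salt-and-pepper arrangement. Schottdorf et al. found that random feedforward wiring fails to account for the common design, and left open what random wiring inside the cortex does.

Here we answer this question for a network of individual neurons. It has Mexican-hat mean connections, reciprocal Gaussian random connections of relative strength $g$, and a cubic saturation pooled over the range of the random connections. We take the cell density $\nu$ to infinity, with this range growing faster than $\nu^{1/2}$ column spacings and the sheet size at most polynomial in $\nu$. We prove that, at any fixed distance beyond the instability threshold, all stable states have the same limiting local statistics. For every $0<g<1$, the imaged layout converges to the monochromatic Gaussian random wave, whose pinwheel density is π. For $g\ge1$, neurons remain selective but the map vanishes. Almost every initial condition converges to such a state. The proof rests on an inequality, valid for all layouts simultaneously, that bounds the departure from local Gaussian statistics by the loss in linear growth rate.

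## Author Summary

Most theories of cortical maps replace the connections of individual neurons by their average. We study a large network with long-range reciprocal connections in which their random part is kept. Without it, the network has no energetic reason to prefer realistic maps to stripes. With it, only two outcomes are stable. Below a critical amount of randomness, the pinwheels follow universal statistics that do not depend on that amount. Above it, there is no map. One parameter of the model thus separates the two types of architecture found in mammals.

## Introduction

In ferrets, cats, tree shrews and galagos, preferred orientations vary smoothly across V1 except at isolated pinwheel centers. The density of these centers, its fluctuations, and their nearest neighbor distances agree between species once lengths are measured in column spacings [1, 2]. In rats and mice, neighboring neurons instead have largely unrelated preferences [3]. A theory of V1 architecture should explain both the invariance of the first design and the existence of the second.

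The established explanation of the invariants is the long-range interaction model [2, 4, 5]. Its analysis near threshold yields quasiperiodic layouts with many Fourier modes, whose mean pinwheel density approaches π. This outcome is robust to the shape of the interaction kernel, provided that suppression is sufficiently strong and long-ranged [6]. The model is a translation-invariant field theory, in which all neurons have identical connections.

Schottdorf et al. [1] tested the competing idea that maps are inherited from retinal mosaics through random feedforward wiring [7]. None of the variants they examined matched the data. They also pointed out that real neurons have their own, partly random, intracortical connections, and that the consequences for the layout were unknown.

Several pieces of an answer exist. Simulations show that heterogeneous lateral connections can anchor modular patterns [8, 9]. Wiring optimization models have both structured and salt-and-pepper regimes [10, 11]. Isotropic Gaussian layouts with a single wavelength have pinwheel density π [12, 13]. In random matrix theory, a low-rank signal survives additive Gaussian disorder of relative strength $g$ exactly when $g<1$, with squared overlap $1-g^2$ [14–16]. These results do not say which of the many competing superpositions of critical modes a nonlinear random network will adopt.

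Here we determine this for a network with dense, reciprocal, long-range Gaussian connections and pooled saturation, in the limit of high cell density. The disorder need not be weak, and the network need not be close to threshold. We characterize every stable state, including local optima. For $0<g<1$, all of them have the pinwheel statistics that the long-range interaction model produces in its many-mode limit. For $g\ge1$, all of them are salt-and-pepper.

## Results

### A benchmark for pinwheel layouts

We set the critical wave number to 1, so that the column spacing is $\Lambda=2\pi$, and identify $\mathbb C$ with $\mathbb R^2$. The *random wave* $U=(U_1,U_2)$ consists of two independent centered Gaussian fields on the plane, each with covariance $J_0(|x-x'|)$. Its zeros have mean density $\pi/\Lambda^2$ [12, 13].

The planforms of the long-range interaction model are

$$\sqrt{2/n}\,\sum_{j=1}^{n}e^{i(l_jk_j\cdot x+\phi_j)},\qquad k_j=\big(\cos\tfrac{j\pi}{n},\ \sin\tfrac{j\pi}{n}\big).\tag{1}$$

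With independent uniform signs $l_j$ and phases $\phi_j$, they converge in law to $U$ as $n\to\infty$ (see Methods). We therefore use the pinwheel process of $U$ as the idealized common design.

### The random network model

There are $N=\nu L^2$ neurons at the sites $x_i$ of a square grid of spacing $\nu^{-1/2}$ on a torus of side $L$. Neuron $i$ has state $z_i\in\mathbb C$, selectivity $|z_i|$ and preferred orientation $\frac12\arg z_i$. The connection matrix is

$$H=M+gJ .$$

**Mean connections.** The matrix $M$ is translation invariant. Its eigenvalue on the grid mode $e^{ik\cdot x}$, for $k$ in the first Brillouin zone, is $m(k)$. Here $m$ is any real radial Schwartz function with $m(k)<1$ for $|k|\ne1$ and

$$m(k)=1-\alpha(|k|-1)^2+O\big(\big||k|-1\big|^3\big),\qquad\alpha>0 .$$

A suitably normalized difference of Gaussians is an example.

**Random connections.** Let the arbor $a\ge0$ be a smooth even function, supported in the unit disc, with integral 1. Let $S_{ij}$ be proportional to the overlap $(a*a)((x_i-x_j)/\sigma)$ of two arbors of radius $\sigma$, normalized so that $\sum_jS_{ij}=1$. The matrix $J$ is real and symmetric. Its entries with $i\le j$ are independent centered Gaussians, of variance $S_{ij}$ off the diagonal and $2S_{ii}$ on it.

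**Dynamics.** Orientation preferences develop according to

$$\dot z_i=\sum_jH_{ij}z_j-\mu z_i-\sum_jS_{ij}\Big(|z_j|^2z_i+\tfrac12z_j^2\,\bar z_i\Big).\tag{2}$$

The cubic term is the nonlocal term of the long-range interaction model [4]. There is no separate single-cell saturation. A steady state is *stable* if the Jacobian has no positive eigenvalue.

**The limit.** We fix $g$, $m$, $a$ and some $\varepsilon>0$, and let $\nu\to\infty$ with

$$\nu^{1/3+\varepsilon}\le\sigma\le L/10,\qquad L\le\nu^{1/\varepsilon}.\tag{3}$$

Equation (2) is the gradient flow of

$$\mathcal E(z)=-\tfrac12\langle z,(H-\mu)z\rangle+\tfrac14\sum_{i,j}S_{ij}\Big(\tfrac12|z_i|^2|z_j|^2+(z_i\cdot z_j)^2\Big).$$

At $g=0$, this energy does not favor pinwheels. A single plane wave is a steady state whose energy per neuron is minimal up to an error smaller than every power of $1/\nu$ (see Methods).

### Imaging a network state

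Fix a smooth, radial, compactly supported point spread function $w$ whose Fourier transform equals 1 on the unit circle. The *imaged layout* is

$$Z(x)=\nu^{-1}\sum_jw(x-x_j)\,z_j .$$

Fix also a disc $D$ of any radius, centered at the origin. To each neuron we attach its own state and the surrounding image,

$$O_i(z)=\big(z_i,\ Z(x_i+\cdot)|_D\big).$$

Images are measured in the $L^2$ Sobolev norm of order three, which controls the $C^1$ norm. Let $P_z$ be the distribution of $O_i(z)$ when $i$ is chosen uniformly. It describes one state of one network, in the manner of a local weak limit [17]. We compare distributions in the quadratic Wasserstein distance $\mathcal W$.

Put $q=\max(1-g^2,0)$. For a positive semidefinite $2\times2$ matrix $Q$, let $\mathcal G(Q)$ be the law of

$$\Big(Q^{1/2}\big(\sqrt q\,U(0)+\sqrt{1-q}\,\chi\big),\ \ \sqrt q\,Q^{1/2}U|_D\Big),\tag{4}$$

where $\chi$ is a standard Gaussian vector independent of $U$. This law describes a random wave together with independent single-cell scatter.

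### Only two architectures are stable

Let $\lambda_\infty=1+g^2$ for $g<1$ and $\lambda_\infty=2g$ for $g\ge1$. The unselective state loses stability at $\mu=\lambda_\infty$ in the limit.

**Theorem 1.** *Fix $g>0$ and $\mu<\lambda_\infty$, and put $r=\lambda_\infty-\mu$. Assume (3). If $g<1$, assume also that $\sigma^2/\nu\to\infty$. Then*

$$\sup_{z\text{ stable}}\ \mathcal W\big(P_z,\ \mathcal G(\tfrac r2I)\big)\longrightarrow0$$

*in probability over the wiring. For every realization of the wiring, Lebesgue-almost every initial condition converges under (2) to a stable steady state.*

**Corollary 2.** *Under the assumptions of Theorem 1, the following limits hold in probability, uniformly over all stable states.*

*(a) Let $0<g<1$. The configuration of pinwheels of $Z$ and their charges, in the disc $D$ around a uniformly chosen neuron, converges in distribution to that of $U$. In particular, let $\kappa>0$ and let $D$ be sufficiently large. With probability tending to one, all but a fraction $\kappa$ of the discs $x_i+D$ have a pinwheel density per $\Lambda^2$ within $\kappa$ of π.*

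*(b) Let $g\ge1$. Then $Z$ tends to zero in mean square. The mean of $|z_i|^2$ tends to $r$, and preferred orientations become uniformly distributed.*

Part (a) covers the distributions of pinwheel counts and of nearest neighbor distances within any fixed window. Their limits do not depend on $g$, on $r$, or on the shapes of the connections.

### Fast growth enforces the layout

Theorem 1 follows from a property of the matrix $H$ alone. For $0<g<1$, define

$$\delta=\Big(\frac{g^2}{4\sqrt\alpha\,(1-g^2)\,\nu}\Big)^{1/3},\qquad\lambda_*=1+g^2+3(1-g^2)\delta^2 .\tag{5}$$

For $g\ge1$, put $\delta=1$ and $\lambda_*=2g$. For a nonzero state $z$, let

$$\bar n=\frac{\|z\|^2}{N},\qquad Q_i=\sum_jS_{ij}z_jz_j^{\mathsf T},$$

$$d(z)=\lambda_*-\frac{\langle z,Hz\rangle}{\|z\|^2},\qquad\mathcal D(z)=\frac1{\bar n}\,\mathcal W\Big(P_z,\ \frac1N\sum_i\mathcal G(Q_i)\Big)^2 .$$

Thus $d$ is the deficit in linear growth rate. The quantity $\mathcal D$ measures the departure from (4), allowing for slow variation of the local covariance. Below, $o_P$ and $O_P$ denote bounds in probability that do not depend on $z$.

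**Theorem 3.** *Fix $g>0$ and assume (3). The largest eigenvalue of $H$ is $\lambda_*+o_P(\delta^2)$. There is a constant $C$ such that the following bounds hold simultaneously for all $z\ne0$.*

*(a) If $g<1$, then $\mathcal D(z)\le C\,d(z)/\delta^2+o_P(1)$.*

*(b) If $g\ge1$, then $\mathcal D(z)\le C\big(d(z)/\Delta+\Delta\big)+o_P(1)$ for each fixed $\Delta\in(0,1)$.*

The mechanism is as follows. Random connections scatter any pattern into an input that resembles white noise. A pattern can grow at nearly the maximal rate only if it is the response of the mean connections to this input. For $g<1$, that response is resonant in an annulus of width $\delta$, and all directions in the annulus contribute equally.

Close to threshold, the inequality constrains other models too.

**Corollary 4.** *Assume (3), let $0<g<1$, and put $\mu=\lambda_*-\tau\delta^2$ with $\tau>0$ fixed. With probability tending to one, $H-\mu$ has a positive eigenvalue. If $\mathcal N$ is any nonlinearity with $\langle z,\mathcal N(z)\rangle\ge0$, every nonzero steady state of $\dot z=(H-\mu)z-\mathcal N(z)$ satisfies $\mathcal D(z)\le C\tau+o_P(1)$.*

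Indeed, such a state has $\langle z,Hz\rangle\ge\mu\|z\|^2$. Multiplication by a positive definite $Q^{1/2}$ changes neither the positions nor the charges of pinwheels. Unlike Theorem 1, however, Corollary 4 does not assert that the $Q_i$ are nondegenerate.

## Discussion

We have classified the limiting local statistics of all stable states of the network (2). Under the assumptions of Theorem 1, random connections exclude stripes and pinwheel crystals whenever $g>0$. They leave either the random wave or no map at all.

### Disorder and optimization

The model is a gradient flow, but its deterministic part does not single out the common design. The random connections do. Averaging them away therefore changes the prediction, however small their fixed strength may be. This qualifies the conclusion of [1]: the failure of the feedforward models examined there does not extend to recurrent disorder.

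The theorem also predicts how single cells deviate from the map. For $g<1$, the difference $z_i-Z(x_i)$ is asymptotically Gaussian and independent of the surrounding image, with mean square $g^2r$. Cells therefore remain selective where the imaged signal is weak. As $g$ approaches 1, the map fades continuously while its pinwheel statistics stay fixed.

### Relation to earlier mathematical work

The threshold $g=1$ and the factor $1-g^2$ are those of finite-rank perturbations of random matrices [14–16]. Our setting has a diverging number of nearly degenerate modes, and the layout is decided by growth rates on the scale $\nu^{-2/3}$. Gaussian statistics are known for bulk eigenvectors of deformed Wigner matrices [18], and for all approximate eigenvectors of random regular graphs [19]. The latter result is closest in spirit to Theorem 3.

Our comparison process is a two-component version of the one in van Handel's work on inhomogeneous Gaussian matrices [20]. Using a comparison theorem to control empirical distributions follows an idea from high-dimensional statistics [21]. Testing stability against random directions is familiar from low-rank semidefinite programming [22].

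### Scope of the result

The connections are dense, Gaussian and reciprocal, and their range grows with cell density. We have not treated sparse or asymmetric connections, or a range of fixed size. Single-cell saturation is covered only near threshold, by Corollary 4.

The limiting spectrum is a sharp ring, as it is for the planforms (1). Measured spectra are broader [1], and we make no comparison with data at finite cell density. Finally, pinwheel density is measured in large fixed windows. We do not bound the number of pinwheels in the exceptional windows.

## Methods

### Conventions and standard tools

Constants may depend on all fixed data. A quantity is *negligible* if it is $O(\nu^{-p})$ for every $p$. An event is *overwhelming* if its complement has negligible probability. Matrices indexed by neurons act on both components of $z$.

The matrix $S$ is symmetric, stochastic and positive semidefinite, so $S^2\le S$. We write

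$$s=S_{ii}=\max_jS_{ij}\asymp(\nu\sigma^2)^{-1}.$$

We use four standard results.

1. **Sudakov–Fernique inequality** [23]. Let $X,Y$ be centered continuous Gaussian processes on a compact set, with $\mathbb E(X_z-X_{z'})^2\le\mathbb E(Y_z-Y_{z'})^2$. Then $\mathbb E\sup(X+f)\le\mathbb E\sup(Y+f)$ for every continuous deterministic $f$.

2. **Gaussian concentration and Poincaré inequalities** [24]. A $b$-Lipschitz function of a standard Gaussian vector deviates from its mean by $t$ or more with probability at most $2e^{-t^2/2b^2}$. If $f(J)$ has symmetric matrix gradient $\nabla f$, then
$$\operatorname{Var}f\le2s\,\mathbb E\|\nabla f\|_{\rm HS}^2.\tag{6}$$

3. **Araki–Yamagami inequality** [25]. With $|X|=(X^{\mathsf T}X)^{1/2}$, one has $\big\||X|-|Y|\big\|_{\rm HS}^2\le2\|X-Y\|_{\rm HS}^2$.

4. **Norm bound** [26]. For each $t>0$, $\mathbb E\|J\|\le(2+t)\sqrt{1+s}+C_t\sqrt{s\log N}$. By concentration, the event $\|J\|\le2+2t$ is overwhelming.

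Young's inequality gives $\sum_i\|O_i(z)\|^2\le C\|z\|^2$. The matrix square root is Hölder continuous with exponent $1/2$. Hence

$$\mathcal W(P_z,P_{z'})^2\le\frac CN\|z-z'\|^2,\qquad\mathcal W(\mathcal G(Q),\mathcal G(Q'))^2\le C\|Q-Q'\|.\tag{7}$$

We also use that $\mathcal W^2$ is jointly convex under mixtures.

### Discretizing the arbors

Put $\varepsilon'=\min(\varepsilon/2,1/20)$. Choose $\ell\asymp\sigma\nu^{-\varepsilon'}$ with $L/\ell$ an integer, and let $y$ range over a square grid of spacing $\ell$. Set

$$V=\nu\ell^2,\qquad A_{iy}=(\ell/\sigma)^2\,a\big((x_i-y)/\sigma\big).$$

There are $N/V$ points $y$. For large $\nu$ we have $V\ge\nu^{5/3}$, $A_{iy}\le1$ and $A_{iy}/V\le Cs$. Poisson summation gives, up to negligible errors,

$$\sum_yA_{iy}=1,\qquad\sum_iA_{iy}=V,\qquad S_{ij}=\frac1V\sum_yA_{iy}A_{jy}.\tag{8}$$

Since $N$ is polynomial in $\nu$, these errors remain negligible in all sums below, and we omit them. The comparison argument needs the last identity exactly. There we rescale the entries of $J$ to have the variances given by its right side. This changes $J$ by a matrix of negligible expected norm.

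### The response of the mean connections

Let $R(\omega)=(\omega-M)^{-1}$. Denote its diagonal entry by $h(\omega)$ and the Euclidean norm of a row by $\varrho(\omega)$.

**Lemma 5.** *Let $g<1$ and $\omega=1+\delta^2u\to1$, where either $u=1$ or $\operatorname{Im}u$ is bounded below by a positive constant.*

*(i) We have $h(\omega)=1/\omega+O(\delta^2)$ and $\varrho(\omega)\le C$.*

*(ii) If $u$ is bounded, then*
$$\omega+g^2h(\omega)=1+g^2+(1-g^2)\delta^2\big(u+2u^{-1/2}+o(1)\big).$$

*(iii) Let $u=1$. The measure that gives each grid mode $k$ the mass $g^2N^{-1}(\omega-m(k))^{-2}$ has total mass tending to 1. On Schwartz functions, it converges to $1-g^2$ times the uniform distribution on the unit circle.*

*(iv) Let $u=1$. The entries $R_{ij}$ with $|x_i-x_j|>\ell$ are negligible.*

*Proof.* Write

$$\frac1{\omega-m}=\frac1\omega+\frac{m}{\omega(\omega-m)}.\tag{9}$$

Outside a fixed neighborhood of the unit circle, the second term and its square contribute $O(1/\nu)=O(\delta^3)$ to averages over modes.

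Inside this neighborhood, write $m=1-\delta^2t^2$, where $t\sim\sqrt\alpha(|k|-1)/\delta$. Since $\delta L\to\infty$, each unit interval of $t$ contains $O(\delta L^2)$ modes. Moreover,

$$|u+t^2|\ge c\big(1+(|t|-t_0)^2\big),\qquad t_0=\max(-\operatorname{Re}u,0)^{1/2}.$$

The neighborhood thus contributes $O(1/(\nu\delta))=O(\delta^2)$ to $h$, and $O(1/(\nu\delta^3))=O(1)$ to $\varrho^2$. This proves (i).

For bounded $u$, these sums are Riemann sums with dominated tails. By (5), the operation $g^2N^{-1}\sum_k$ becomes $\frac2\pi(1-g^2)\delta^4\int dt$, combined with an angular average. Parts (ii) and (iii) follow from

$$\int\frac{dt}{u+t^2}=\frac\pi{\sqrt u},\qquad\int\frac{dt}{(1+t^2)^2}=\frac\pi2 .$$

In (iii), the remaining mass $g^2$ comes from the first term of (9). It is spread over the whole Brillouin zone.

For $u=1$, derivatives of order $p$ of the second term of (9) have $L^1$ norm $O(\delta^{-2-p})$. Its Fourier transform is therefore $O(\delta^{-2}(\delta|x|)^{-p})$. Poisson summation and $\delta\ell\ge c\nu^{\varepsilon/2}$ give (iv). ∎

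In the next two subsections, $\omega$ is real and is chosen as follows.

- If $g<1$, put $\Delta=\delta^2$ and $\omega=1+\Delta$.
- If $g\ge1$, fix $\Delta\in(0,1)$ and put $\omega=g+\Delta$.

In both cases $\omega-M\ge\Delta$. In the second case, (9) directly gives $h=1/\omega+o(1)$ and property (iv). The measure in (iii) then has mass tending to $g^2/\omega^2$, and tends to zero on Schwartz functions. We put $\Delta'=0$ in the first case and $\Delta'=\Delta$ in the second.

### Responses to modulated noise

Let $\xi_{iy}$ be independent standard Gaussian vectors in $\mathbb R^2$. For an array $T=(T_y)$ of real $2\times2$ matrices, define

$$b_i^T=\sum_y\sqrt{A_{iy}}\,T_y\xi_{iy},\qquad\varphi^T=gRb^T,$$

$$Q_i^T=\sum_yA_{iy}T_yT_y^{\mathsf T},\qquad[T]^2=\frac VN\sum_y\|T_y\|_{\rm HS}^2 .$$

**Lemma 6.** *For each fixed $\kappa>0$, with overwhelming probability, all arrays with $[T]\le2$ satisfy*

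$$N^{-1}\langle b^T,Rb^T\rangle\le h(\omega)[T]^2+\kappa\Delta,\tag{10}$$

$$\mathcal W\Big(P_{\varphi^T},\ \frac1N\sum_i\mathcal G(Q^T_i)\Big)\le\kappa+C\Delta'.\tag{11}$$

*Proof.* By (iv), we may delete the entries of $R$ at distances larger than $\ell$.

For (10), let $e,e'\in\{1,2\}$ label components, and consider the matrix

$$\Gamma_{(y,e),(y',e')}=\frac1V\sum_{i,j}\sqrt{A_{iy}A_{jy'}}\;R_{ij}\,\xi^{e}_{iy}\,\xi^{e'}_{jy'} .$$

The left side of (10) is at most $\|\Gamma\|[T]^2$, and $\mathbb E\Gamma=h(\omega)I$. Each entry has variance at most $2\varrho^2/V$. It is a quadratic polynomial in Gaussians, so its higher central moments are controlled by its variance. With overwhelming probability, all entries are therefore within $\nu^{\varepsilon'}V^{-1/2}$ of their means. Each row has $O(\nu^{2\varepsilon'})$ nonzero entries. Hence

$$\|\Gamma-hI\|\le C\nu^{3\varepsilon'-5/6}=o(\nu^{-2/3}),$$

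which proves (10).

For (11), partition the torus into squares $B$ of side $\ell$. Each contains $\asymp V$ neurons. The values $O_i(\varphi^T)$ in $B$ involve only points $y$ within distance $2\sigma$ of $B$. Define

$$[T]_B^2=(\ell/\sigma)^2\sum_{\operatorname{dist}(y,B)\le2\sigma}\|T_y\|_{\rm HS}^2 .$$

Let $F_B(T)$ be the Wasserstein distance between the distribution of $O_i(\varphi^T)$ over $B$ and the average of $\mathcal G(Q_i^T)$ over $B$. It is homogeneous of degree one in $T$. We bound it for $[T]_B=1$ in three steps.

*Step 1: concentration.* Near $B$, the map $\xi\mapsto b^T$ has bounded operator norm. Since $\|R\|\le2/\Delta$, the function $F_B(T)$ is Lipschitz in $\xi$ with constant

$$C\Delta^{-1}V^{-1/2}\le C\nu^{-1/6}.\tag{12}$$

*Step 2: the mean.* The vectors $b_i^T$ are independent Gaussians with covariances $Q_i^T$. In law, they equal $(Q_i^T)^{1/2}\xi_i'$ for a standard white noise $\xi'$. Within distance $2\ell$ of $B$, the matrices $Q_i^T$ are bounded and vary by $O(\ell/\sigma)$. Because $\varrho\le C$, replacing them by a single matrix changes each $O_i$ by $o(1)$ in mean square. It thus suffices to treat the stationary field $\varphi=gR\xi'$.

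For $g<1$, Lemma 5(iii) gives the following limits for each component:

- The variance of $\varphi_i$ tends to 1.
- The covariance of the image at two points $x,x'$ tends to $qJ_0(|x-x'|)$.
- The covariance of $\varphi_i$ with the image at $x_i+x$ tends to $qJ_0(|x|)$.

The last two limits hold with all derivatives. Hence the Gaussian law of $O_i(\varphi)$ converges to $\mathcal G(I)$. For $g\ge1$, it converges to the law of $((g/\omega)\chi,0)$, which is within $C\Delta$ of $\mathcal G(I)$.

The average over $B$ of any fixed bounded Lipschitz function of $O_i(\varphi)$ concentrates, again by the bound (12). So the distribution over $B$ converges weakly in probability to the same limit. Bounded fourth moments upgrade this to convergence of $\mathcal W$ in mean. We obtain $\mathbb EF_B(T)\le C\Delta'+o(1)$, uniformly in $B$ and $T$.

*Step 3: all arrays at once.* The sphere $[T]_B=1$ has dimension $O(\nu^{1/10})$. A net of polynomially small mesh has $\exp(O(\nu^{1/10}\log\nu))$ points. By (12), a deviation of $F_B(T)$ by a fixed $\kappa'>0$ has probability at most $2\exp(-c\kappa'^2\nu^{1/3})$. We can therefore take a union bound over the net and over all squares.

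On the overwhelming event $\max|\xi_{iy}|\le\nu$, the function $F_B$ is Hölder continuous in $T$ with a polynomial constant. Thus, for all $B$ and $T$,

$$F_B(T)\le(3\kappa'+C\Delta')[T]_B .$$

Finally, $\frac VN\sum_B[T]_B^2\le C[T]^2$. Convexity of $\mathcal W^2$ gives (11). ∎

### Comparing random connections with random input

We now prove the inequalities of Theorem 3. By homogeneity, assume $\|z\|^2=N$.

Let $X_y$ be the $N\times2$ matrix with rows $\sqrt{A_{iy}}\,z_i^{\mathsf T}$, and put $T_y(z)=V^{-1/2}|X_y|$. By (8), $[T(z)]=1$ and $Q_i^{T(z)}=Q_i$. Note that

$$\big|\,T_yX_y^{\mathsf T}\big|=V^{-1/2}X_yX_y^{\mathsf T}.$$

For a second state $z'$, the Araki–Yamagami inequality therefore gives

$$\begin{aligned}
\mathbb E\big(\langle z,Jz\rangle-\langle z',Jz'\rangle\big)^2
&=2\sum_{i,j}S_{ij}\,(z_i\cdot z_j-z_i'\cdot z_j')^2\\
&=\frac2V\sum_y\big\|X_yX_y^{\mathsf T}-X_y'X_y'^{\mathsf T}\big\|_{\rm HS}^2\\
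&\le4\sum_{i,y}A_{iy}\,\big|T_y(z)z_i-T_y(z')z_i'\big|^2 .
\end{aligned}\tag{13}$$

The last expression is the increment variance of the Gaussian process $2\langle b^{T(z)},z\rangle$.

Write $b=b^{T(z)}$ and $\varphi=gRb$. Completing the square gives

$$\langle z,Mz\rangle+2g\langle b,z\rangle=\omega N+g^2\langle b,Rb\rangle-\langle z-\varphi,(\omega-M)(z-\varphi)\rangle .$$

On the event of Lemma 6, the bounds (7) and (11) give

$$\mathcal D(z)\le C_0\|z-\varphi\|^2/N+2(\kappa+C\Delta')^2 .$$

Together with (10) and $\omega-M\ge\Delta$, this yields, for all $z$,

$$\frac{\langle z,Mz\rangle+2g\langle b,z\rangle}{N}+\frac{\Delta}{C_0}\mathcal D(z)\le\omega+g^2h(\omega)+C\Delta(\kappa+\Delta'^2).\tag{14}$$

The supremum of the left side has a polynomially bounded second moment. The exceptional event thus contributes negligibly to its expectation.

Now let

$$\Psi=\sup_{\|z\|^2=N}\Big(\frac{\langle z,Hz\rangle}{N}+\frac\Delta{C_0}\mathcal D(z)\Big).$$

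The function $\mathcal D$ is deterministic and continuous. By (13) and the Sudakov–Fernique inequality, $\mathbb E\Psi$ obeys the bound in (14). By (6), $\operatorname{Var}\Psi\le2g^2s=o(\Delta^2)$. Since $\kappa$ is arbitrary, Lemma 5(ii) with $u=1$ gives

$$\Psi\le\lambda_*+o_P(\delta^2)\qquad(g<1).$$

For $g\ge1$, we have $\omega+g^2/\omega\le2g+\Delta^2$, so

$$\Psi\le2g+C\Delta^2+o_P(1).$$

These bounds prove (a) and (b). Since $\mathcal D\ge0$, and $\Delta$ is arbitrary when $g\ge1$, they also give

$$d(z)\ge-o_P(\delta^2)\quad\text{for all }z\neq0.\tag{15}$$

### The abundance of fast modes

Call a deterministic diagonal matrix $p$ a *pooling matrix* if $0\le p_j\le Cs$ and $\sum_jp_j\le2$. Fix $\tau>0$ and a nonzero smooth function $0\le f_0\le1$ supported in $(-\tau,0)$. Put

$$f(\lambda)=f_0\big((\lambda-\lambda_*)/\delta^2\big),\qquad K=f(H).$$

By translation invariance, $\bar K=\mathbb EK_{ii}$ does not depend on $i$.

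**Lemma 7.** *For large $\nu$, $\bar K\ge c_\tau\delta^4$. For every pooling matrix, $\operatorname{Var}\operatorname{tr}(pK)\le C_\tau s^2$.*

*Proof.* We use Gaussian integration by parts and the Poincaré inequality, as in [24].

*Step 1: a self-consistent equation.* For $\eta=\operatorname{Im}\zeta>0$, let

$$G=(\zeta-H)^{-1},\qquad\gamma=\mathbb EG_{ii},\qquad\beta=\mathbb E\sum_j|G_{ij}|^2=\frac{|\operatorname{Im}\gamma|}\eta .$$

For a pooling matrix,

$$\mathbb E\|GpG\|_{\rm HS}^2\le\eta^{-2}\,\mathbb E\|pG\|^2_{\rm HS}\le Cs\beta/\eta^2 .\tag{16}$$

By (6), it follows that $\operatorname{Var}\operatorname{tr}(pG)\le Cs^2\beta/\eta^2$.

Now put $\omega=\zeta-g^2\gamma$, so that $\operatorname{Im}\omega=\eta+g^2|\operatorname{Im}\gamma|$. Integration by parts gives

$$(\omega-M)\,\mathbb EG=I+g^2\,\mathbb E\big[(Y+S\circ G)G\big].$$

Here $\circ$ is the entrywise product, and $Y$ is diagonal with entries $\sum_jS_{ij}(G_{jj}-\gamma)$.

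Multiply by $R(\omega)$ and take the normalized trace. By Cauchy–Schwarz and the variance bound, the term containing $Y$ is at most $Cs\beta\varrho(\omega)/\eta$. Since $\|R\|\le1/\eta$ and $\|S\circ G\|_{\rm HS}\le s\|G\|_{\rm HS}$, the other term is at most $Cs\beta/\eta$. Therefore

$$\big|\zeta-\omega-g^2h(\omega)\big|\le\frac{Cs}{\eta^2}\,(1+\varrho(\omega))\operatorname{Im}\omega .\tag{17}$$

For fixed $\zeta$, (9) and (17) show that $\gamma(\zeta-g^2\gamma)\to1$. Thus the mean spectral distribution of $H$ converges to the semicircle on $[-2g,2g]$. The same holds with $M=0$. This proves the lower bound on $\bar K$ for $g\ge1$.

*Step 2: the edge for $g<1$.* Fix $E$ in the upper half-plane and take

$$\zeta=1+g^2+(1-g^2)\delta^2E .$$

We first show that $\omega\to1$. For any $t>0$, the matrix $M$ is the sum of a matrix of norm at most $t$ and one of rank $O_t(L^2)$. By interlacing, removing the latter changes $\gamma$ by $O_t(L^2/(N\eta))=O_t(\delta)$.

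Since $1+g^2>2g$, the norm bound keeps $\zeta$ a fixed distance from the spectrum of $gJ$, with overwhelming probability. For small $t$, removing the remaining part of $M$ therefore changes $\gamma$ by $O(t)$. The semicircle's Stieltjes transform at $1+g^2$ equals 1. Hence $\gamma\to1$ and $\omega\to1$.

Write $\omega=1+\delta^2u$. Then $\operatorname{Im}u\ge(1-g^2)\operatorname{Im}E$, so Lemma 5 applies. Also $s/\eta^2\to0$. Using

$$\omega+g^2/\omega-1-g^2=(\omega-1)(1-g^2/\omega),$$

we see from (17) and Lemma 5(i) that $u$ is bounded. By Lemma 5(ii), every limit point satisfies $u+2u^{-1/2}=E$. Equivalently, $v=\sqrt u$ lies in the open first quadrant and solves

$$v^3-Ev+2=0 .$$

There is exactly one such root. This is clear for large imaginary $E$, and no root meets the boundary of the quadrant while $\operatorname{Im}E>0$. Thus $u$ converges to a function $u(E)$, and

$$g^2\delta^{-2}|\operatorname{Im}\gamma|\longrightarrow\operatorname{Im}u(E)-(1-g^2)\operatorname{Im}E .$$

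Up to a constant, the left side is the Poisson integral of $\delta^{-4}$ times the mean spectral distribution, written in the variable $E$. These measures therefore converge vaguely.

For real $E<3$, the cubic has no nonnegative root, because $v^2+2/v\ge3$ for $v>0$. It has no purely imaginary root either. So $u(E)$ extends continuously to $E<3$ with $\operatorname{Im}u(E)>0$, and the limiting measure has positive density there. Since $\lambda_*$ corresponds to $E=3$, we obtain $\bar K\ge c_\tau\delta^4$. The same limit shows that $\beta\le C$ at $\zeta=\lambda_*+i\delta^2$.

*Step 3: the variance.* In an eigenbasis of $H$, the gradient of $\operatorname{tr}(pK)$ with respect to $H$ is obtained by multiplying the entries of $p$ by the divided differences of $f$.

For $g\ge1$, these are bounded, and $\|p\|_{\rm HS}^2\le Cs$. For $g<1$, compact support of $f_0$ gives

$$\Big|\frac{f(\lambda)-f(\lambda')}{\lambda-\lambda'}\Big|\le\frac{C_\tau\delta^2}{|\zeta-\lambda|\,|\zeta-\lambda'|},\qquad\zeta=\lambda_*+i\delta^2 .$$

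The expected squared norm of the gradient is then at most $C_\tau\delta^4\,\mathbb E\|GpG\|_{\rm HS}^2\le C_\tau s$, by (16). In both cases, (6) finishes the proof. ∎

Let $k_i=K_{ii}-\bar K$. By (8), $N^{-1}\langle k,Sk\rangle$ is the average over $y$ of $(V^{-1}\sum_iA_{iy}k_i)^2$. Lemma 7 shows that it is $O_P(s^2)$. By Cauchy–Schwarz, simultaneously for all $\psi\in\mathbb R^N$,

$$N^{-1}|\langle k,S\psi\rangle|\le O_P(s)\,\big(N^{-1}\langle\psi,S\psi\rangle\big)^{1/2}.\tag{18}$$

Taking $\psi=1$ gives $N^{-1}\operatorname{tr}K=\bar K+O_P(s)$. Since $s=o(\delta^4)$, this is positive with probability tending to one. So $H$ has an eigenvalue above $\lambda_*-\tau\delta^2$. Together with (15), this completes the proof of Theorem 3. ∎

### Stable states

We now prove Theorem 1. In vector notation, the cubic term of (2) is $(Q_i+\frac12(\operatorname{tr}Q_i)I)z_i$.

*Stationarity bounds the selectivity from above.* Let $z\ne0$ be a steady state, and put

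$$\Theta=\frac1N\sum_i\big\|Q_i-\tfrac{\bar n}2I\big\|_{\rm HS}^2 .$$

Pair the steady-state equation with $z$. Using $S\ge S^2$ and $N^{-1}\sum_i\operatorname{tr}Q_i=\bar n$, we obtain

$$\begin{aligned}
\langle z,(H-\mu)z\rangle&=\sum_{i,j}S_{ij}\Big(\tfrac12|z_i|^2|z_j|^2+(z_i\cdot z_j)^2\Big)\\
&\ge\sum_i\Big(\tfrac12(\operatorname{tr}Q_i)^2+\|Q_i\|_{\rm HS}^2\Big)\ge N(\bar n^2+\Theta).
\end{aligned}\tag{19}$$

With $r_*=\lambda_*-\mu\to r$, this reads

$$d(z)+\Theta/\bar n\le r_*-\bar n .\tag{20}$$

By (15), $\bar n\le2r$ with probability tending to one. The first line of (19) then shows that $\psi_i=|z_i|^2$ satisfies $\langle\psi,S\psi\rangle\le CN$. Both bounds also hold for $z=0$.

*Stability bounds the selectivity from below.* If $z$ is stable, every perturbation $\phi$ satisfies

$$\begin{aligned}
\langle\phi,(H-\mu)\phi\rangle\le{}&\sum_i\phi_i\cdot\big(Q_i+\tfrac12(\operatorname{tr}Q_i)I\big)\phi_i\\
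&+\sum_{i,j}S_{ij}\big[(z_i\cdot\phi_i)(z_j\cdot\phi_j)+(z_i\cdot\phi_j)(z_j\cdot\phi_i)+(z_i\cdot z_j)(\phi_i\cdot\phi_j)\big].
\end{aligned}$$

Keep $H$ and $z$ fixed, and average over a Gaussian $\phi$ with $\mathbb E\,\phi_i\phi_j^{\mathsf T}=K_{ij}I$. After division by two,

$$\operatorname{tr}\big((H-\mu)K\big)\le\sum_iK_{ii}\operatorname{tr}Q_i+2\langle z,(S\circ K)z\rangle .\tag{21}$$

The left side is at least $(r_*-\tau\delta^2)\operatorname{tr}K$, by the support of $f$. Since $\operatorname{tr}Q_i=(S\psi)_i$, (18) shows that the first sum on the right is $N(\bar K\bar n+O_P(s))$. The Schur product theorem gives $S\circ(I-K)\ge0$, so $S\circ K\le sI$. Dividing (21) by $N\bar K$ yields

$$r_*-\bar n\le\tau\delta^2+O_P(s\delta^{-4}).\tag{22}$$

The error is $o_P(\delta^2)$. For $g<1$ this follows from $s\delta^{-6}\asymp\nu/\sigma^2\to0$, and for $g\ge1$ from $s\to0$. Taking $\tau$ small shows in particular that $z=0$ is not stable.

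*Conclusion.* Combine (15), (20) and (22), and recall that $\tau$ is arbitrary. Uniformly over stable states,

$$d(z)=o_P(\delta^2),\qquad\bar n=r+o_P(1),\qquad\Theta=o_P(1).$$

Theorem 3 gives $\mathcal D(z)=o_P(1)$. By (7), the mixture $N^{-1}\sum_i\mathcal G(Q_i)$ converges to $\mathcal G(\frac r2I)$. This proves the first assertion of Theorem 1.

The energy $\mathcal E$ is a polynomial, and it is coercive because $S_{ii}>0$. Bounded trajectories of an analytic gradient flow converge to critical points [27]. For a $C^1$ map with everywhere invertible derivative, the initial points that converge to a linearly unstable fixed point form a null set [28]. Applying this to the time-one map proves the second assertion. ∎

For completeness, consider $g=0$. Let $k$ be a grid mode that maximizes $m$, and suppose $r_0=m(k)-\mu>0$. The inequalities in (19) hold for every $z$ and give $\mathcal E/N\ge-r_0^2/4$. A suitable multiple of $e^{ik\cdot x}$ is a steady state with $\mathcal E/N=-r_0^2/(4+2\hat S(2k))$. Here $\hat S(2k)$, the eigenvalue of $S$ on the mode $2k$, is negligible because $a$ is smooth.

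### Pinwheel statistics

Almost surely, $U$ has only nondegenerate zeros in $\bar D$ and none on its boundary [29]. At such a function, the positions and charges of the zeros depend continuously on the function in $C^1(\bar D)$. Theorem 1 and the continuous mapping theorem thus give the convergence in Corollary 2(a).

The vector $U(0)$ has density $1/(2\pi)$ at zero. The four entries of $\nabla U(0)$ are independent of $U(0)$ and of each other, with variance $1/2$. Hence $\mathbb E|\det\nabla U(0)|=1/2$. The Kac–Rice formula [29] gives the pinwheel density

$$\rho=\Lambda^2\cdot\frac1{2\pi}\cdot\frac12=\pi .$$

Since $J_0$ vanishes at infinity, $U$ is ergodic. Its pinwheel density in growing discs therefore converges to π in probability, which completes part (a). Part (b) is Theorem 1 with $q=0$. ∎

Finally, the planform (1) is a normalized sum of independent centered fields with uniformly bounded derivatives. Its real and imaginary parts are uncorrelated. Each has covariance $n^{-1}\sum_j\cos(k_j\cdot(x-x'))$, which tends to $J_0(|x-x'|)$. The central limit theorem gives convergence of finite-dimensional distributions, and bounded second moments of all derivatives give tightness. The planforms therefore converge in law to $U$ in $C^1(\bar D)$.
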